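# Sufficient and Necessary Sample Sizes for One-Round Range Partition

Claude

*Autonomous unpublished manuscript*

**Abstract–** A range partition cuts a distributed dataset into consecutive key ranges, none of which may exceed its target size by more than a factor $1+\epsilon$. Vojnović, Xu and Zhou gave a sufficient sample size for computing such a partition in one round, with the same number of samples taken from each of $k$ sites of unequal sizes. We modify their scheme and reduce their bound by a factor of order at least $\log(n)/\epsilon$, where $n$ is the number of data items, under the same assumption on repeated keys. The new bound is an explicit function of the site sizes. We show that, for a partition into $m$ equal ranges, no one-round sampling protocol can improve the number of samples per site by more than a constant factor. This holds for large $m$, small $\epsilon$, failure probability at most $1/m$ and a large key universe, whenever each site has between $m/\epsilon$ and $n/2$ items. For equally sized sites, if there are not too many of them, we also determine the optimal number of bits over all one-round protocols, up to a constant factor.

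## 1. INTRODUCTION

Before a cluster can sort a dataset, it has to decide which keys go to which machine. The most loaded machine finishes last, so the boundaries between key ranges must be accurate. They are usually computed from a sample, and it is desirable to collect this sample in the same scan that reveals how much data each machine holds.

We use the model of Vojnović, Xu and Zhou [10]. A multiset $\Omega$ of $n$ items with totally ordered keys is divided among $k$ sites. Site $j$ holds $\Omega_j$, which has $n_j\ge1$ items, and its *share* is $\nu_j=n_j/n$. We index the sites so that $\nu_1\ge\dots\ge\nu_k$. Each site sends one message to a coordinator, which outputs boundaries $b_1\le\dots\le b_{m-1}$, where $m\ge2$. Range $i$ consists of the keys in $(b_{i-1},b_i]$, with $b_0=-\infty$ and $b_m=\infty$, and $Q_i$ is the number of items in it.

Given positive targets $p_1,\dots,p_m$ with sum one and $0<\epsilon<1$, the partition is *$\epsilon$-accurate* if $Q_i\le(1+\epsilon)p_in$ for all $i$. This is required with probability at least $1-\delta$. We ask:

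> *Q) For given site sizes, how few samples per site are enough for an accurate range partition?*

Let $\pi=\min_ip_i$, and let no key occur more than $\phi n$ times. As in [10], we assume that

$$\bar\epsilon:=\epsilon-\phi/\pi>0.$$

Write $\alpha=(k\sum_j\nu_j^2-1)/4$ and $\rho=k\nu_1$ for the two measures of imbalance used there. The main theorem of [10] states that uniform local samples, weighted by site size, give an accurate partition when the total number of samples is at least

$$\frac{2(1-\pi+\alpha)}{\pi\bar\epsilon^2}\,\big(\log(m/\delta)+k\log n\big).\tag{1}$$

Logarithms are natural unless a base is shown. Throughout, we let

$$L=\lceil\log(70m/(\pi\delta))\rceil ,$$

which is $\Theta(\log(m/\delta))$ for equal ranges.

### 1.1 Summary of Our Results

1) **Sufficient Sample Size.** We identify a statistic $\Psi$ of the site sizes and give a one-round, one-pass scheme for which $\lceil128\Psi/\pi\rceil$ samples per site suffice (Theorem 1). Targets and site sizes are arbitrary, and keys may repeat as long as $\bar\epsilon>0$. The total is smaller than (1) by a factor $\Omega((1+\alpha)\log(n)/\bar\epsilon)$. For some site sizes it is also polynomially smaller than each of the standard bounds for uniform sampling, regular sampling and randomized quantile summaries with equal budgets per site.

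2) **Necessary Sample Size.** For equal ranges, every one-round sampling protocol needs $\Omega(m\Psi)$ samples from some site (Theorem 2). We assume that $m$ is large, $\epsilon$ is small, $\delta\le1/m$, each site has between $m/\epsilon$ and $n/2$ items, and there are $U\ge n^4$ possible keys. We also assume that $m\Psi$ exceeds a constant, since otherwise $O(1)$ samples per site suffice. The bound holds separately for each such vector of sizes, and the theorem also gives a bound in bits for arbitrary messages.

3) **Total Communication.** Consider $2\le k\le mL/\epsilon^2$ equally sized sites and equal ranges. Under the same assumptions on $m$, $\epsilon$, $n_j$ and $U$, and for every $\delta$ below an absolute constant, the one-round communication complexity is

$$\Theta\Big(\frac m\epsilon\,\min\Big\{k,\ \sqrt{kL},\ \frac L\epsilon\Big\}\log U\Big)\ \text{bits}$$

(Corollary 2). No logarithmic factor is hidden.

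### 1.2 Outline of the Paper

Section 2 presents the scheme and its sufficient sample size. Section 3 states the lower bounds. Section 4 reviews earlier work, and Section 5 concludes. The proofs are in the Appendix.

## 2. RANGE PARTITION WITH INFLATED WEIGHTS

We first define the statistic that governs the sample size. We then describe the scheme and its guarantee.

### 2.1 Which Measure of Imbalance Matters?

At failure probability $e^{-L}$, about $L$ sites can all err in the same direction. The errors of the largest $L$ sites should therefore be added, while those of the other sites partly cancel.

DEFINITION 1 (IMBALANCE STATISTIC). *For a nonincreasing vector $\nu$ of shares, padded with zeros, and an integer $\ell\ge1$, let*

$$H_\ell=\sum_{j\le\ell}\nu_j,\qquad V_\ell=\ell\sum_{j>\ell}\nu_j^2,\qquad
\Psi_\ell(\nu,\epsilon)=\frac{H_\ell}{\epsilon}+\min\Big\{\frac{\sqrt{V_\ell}}{\epsilon},\ \frac{V_\ell}{\epsilon^2}\Big\}.$$

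For $j>\ell$ we have $\ell\nu_j\le H_\ell$. Hence $V_\ell\le H_\ell\le1$ and $\Psi_\ell\le2/\epsilon$.

### 2.2 Inflated Weights Approach

We make two changes to the scheme of [10]. The first is standard: a site reports evenly spaced items with a random offset. The second uses the fact that only overload is penalized. When the variance is small enough, the coordinator overstates the weight of each sample in proportion to the variance it carries. Ranges whose load is more uncertain then receive more spare capacity.

> **Inflated Weights Scheme**
>
> Input: targets $p_1,\dots,p_m$ and parameters $\bar\epsilon$, $\delta$
> Parameter: $s$, the number of samples per site
>
> 1. SAMPLE: Site $j$ draws $\xi_j$ uniformly from $(0,1]$. It reports $n_j$ and the keys of local ranks $\lceil(\xi_j+a)n_j/s\rceil$ for $a=0,\dots,s-1$.
> 2. WEIGH: The coordinator sorts the sites by size and sets $g_j=\nu_j/s$. If $j>L$ and $V_L<\bar\epsilon^2$, each sample of site $j$ gets weight
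> $$w_j=g_j\Big(1+\frac{64L}{\pi\bar\epsilon}\,g_j\Big).$$
> Otherwise it gets weight $w_j=g_j$.
> 3. PARTITION: Boundary $b_i$ is the smallest key such that the samples not exceeding it carry at least a fraction $p_1+\dots+p_i$ of the total weight.

A site need not sort its data or know $n_j$ beforehand. Given an upper bound $\bar n\ge2$ on $n_j$, the first step can be replaced by a single pass that stores $O(s\log^2\bar n)$ items (Appendix A.1). The results below hold for both versions.

### 2.3 Sufficient Sample Size for Inflated Weights Scheme

THEOREM 1. *Assume $\bar\epsilon>0$. If*

$$s\ \ge\ \frac{128}{\pi}\,\Psi_L(\nu,\bar\epsilon),$$

*then the inflated weights scheme returns an $\epsilon$-accurate partition with probability at least $1-\delta$.*

The proof is in Appendix A. Choosing $s$ requires a prior bound on the imbalance, as does (1). The coordinator can check the condition exactly once the messages arrive.

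We have $H_L\le\rho L/k$, and both $H_L^2$ and $V_L$ are at most $L\sum_j\nu_j^2=L(1+4\alpha)/k$. This gives a bound in the parameters of [10].

COROLLARY 1. *Assume $\bar\epsilon>0$. The guarantee of Theorem 1 is achieved with a total sample size of at most*

$$k+\frac{128}{\pi}\min\Big\{\frac{2k}{\bar\epsilon},\ \ \frac{2\sqrt{(1+4\alpha)kL}}{\bar\epsilon},\ \ \frac{\rho L}{\bar\epsilon}+\frac{(1+4\alpha)L}{\bar\epsilon^2}\Big\}.$$

This is at most $257k/(\pi\bar\epsilon)$, whereas (1) is at least $(1+2\alpha)k\log(n)/(\pi\bar\epsilon^2)$.

For a stronger comparison, take equal ranges, distinct keys and equal budgets per site, and ignore logarithms. The standard total sample sizes are then:

- $mk/\epsilon$ for regular sampling;
- $m\sqrt{(1+\alpha)k}/\epsilon$ for independent unbiased quantile summaries;
- $\rho m/\epsilon^2$ for uniform sampling.

Now let $k=\epsilon^{-4}$ and $m\ge\epsilon^{-2}$. Give $\epsilon^{-2}$ sites a share of $\epsilon^3$ each, and divide the rest of the data equally among the other sites. Then $\rho=1/\epsilon$ and $\alpha=O(1)$. The best of the three bounds is $m/\epsilon^3$, while Corollary 1 gives $O(mL/\epsilon^2)$.

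## 3. LIMITS OF ONE-ROUND RANGE PARTITION

We first specify the protocols under consideration, and then state the lower bounds.

### 3.1 Which Protocols are Covered?

In a *one-round protocol*, each site sends a string of a fixed number of bits, called its *budget*. The string may be any function of the site's data, of shared random coins, and of all parameters, including $n_1,\dots,n_k$. The coordinator is unrestricted and may output boundaries that no site reported.

In a *sampling protocol*, the coins select a set of local ranks at each site, and the site sends the keys at those ranks. Here the budget is the maximum number of keys that the site sends. Uniform, regular, stratified and systematic sampling all have this form.

In this section we assume, for a sufficiently large absolute constant $C$, that

$$p_i=1/m,\qquad m\ge C,\qquad \epsilon,\delta\le1/C,\qquad \min_jn_j\ge m/\epsilon,\qquad U\ge n^4,\tag{2}$$

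where $U$ is the size of the key universe. A protocol is *correct* if it is $\epsilon$-accurate with probability at least $1-\delta$ on every input with distinct keys and the given site sizes.

### 3.2 Necessary Sample Size

THEOREM 2. *Assume (2) and $\nu_1\le1/2$, and let $\Psi=\Psi_L(\nu,\epsilon)$. Suppose that $m\Psi\ge C$, and that $\delta\le1/m$ or $\Psi\ge C$. Then:*

*(i) In every correct sampling protocol, some site has a budget of $\Omega(m\Psi)$ keys.*

*(ii) In every correct one-round protocol, some site has a budget of*

$$\Omega\Big(\frac{m\Psi\log U}{\log(2+1/\Psi)}\Big)\ \text{bits}.$$

The proof is in Appendix B. For distinct keys and $k\ge2$, (2) implies $\bar\epsilon\ge\epsilon/2$. Part (i) therefore matches Theorem 1 up to a constant factor. When $\Psi\ge1$, part (ii) shows that arbitrary encodings cannot save more than a constant factor either.

For equally sized sites we can also bound the sum of the budgets, and $\delta$ may be a constant.

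COROLLARY 2. *Assume (2), $n_1=\dots=n_k$ and $2\le k\le mL/\epsilon^2$. Let*

$$t^*=\frac m\epsilon\min\Big\{k,\ \sqrt{kL},\ \frac L\epsilon\Big\}.$$

*The least total budget of a correct sampling protocol is $\Theta(t^*)$ keys. The least total budget of a correct one-round protocol is $\Theta(t^*\log U)$ bits.*

**Remark.** On the basis of a normal approximation, [10] recommends omitting $k\log n$ from (1) in applications. The resulting size is not sufficient in the worst case. Take $k=m$, $\delta=1/m$, $\nu_1=k^{-1/2}$ and equal remaining shares. Then $\alpha\le1/4$, and the recommendation amounts to $O(\log(m)/\epsilon^2)$ samples per site. Under (2), Theorem 2 requires $\Omega(\sqrt m/\epsilon)$, which is larger for fixed $\epsilon$ and large $m$.

## 4. RELATED WORK

The model, the parameters $\phi$, $\alpha$ and $\rho$, and the weighting by site size come from Vojnović, Xu and Zhou [10]. Uniform sampling for equal ranges was analyzed earlier by Chaudhuri et al. [2]. Evenly spaced local samples are the regular sampling of Shi and Schaeffer [9]; see Harsh et al. [3] for the $mk/\epsilon$ bound when $k=m$.

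Yang et al. [12] prove that comparison-based partitioning needs $\Omega(m\log m)$ samples in one round of sampling and histogramming, for $k=m$ equally sized sites and constant $\epsilon$. They also show that further rounds reduce the cost. Theirs is the closest lower bound we know. Their model allows the coordinator to obtain the global ranks of the samples, which ours does not. Our bounds determine the dependence on $\epsilon$, $\delta$, $k$ and the site sizes, and extend to arbitrary messages.

Quantiles with additive error $\epsilon'=\Theta(\epsilon/m)$ yield an accurate partition into equal ranges. Huang et al. [4] showed that independent local randomization reduces the cost of distributed quantiles to order $\sqrt k/\epsilon'$, and Huang and Yi [5] obtained nearly tight bounds for more general range spaces. The square-root term in our upper bound rests on that idea. Woodruff and Zhang [11] proved a lower bound of $\Omega(\min\{\sqrt k/\epsilon',1/\epsilon'^2\})$ bits for all quantiles, even with interaction. Such bounds do not carry over to range partition, where the coordinator chooses where to cut and may spread its spare capacity unevenly.

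Several of our tools are borrowed. The one-pass sampler uses the buffers of Manku et al. [6] with the random halving of Agarwal et al. [1]. Separating the largest coefficients from the rest is the classical way to describe tails of Rademacher sums [8]. Conditioning on the messages and applying anti-concentration follows [11]. Hiding the relevant digit of a key behind a common prefix is the augmented indexing technique, which goes back to Miltersen et al. [7]. To our knowledge, the bound obtained from inflated weights and the matching lower bounds for range partition are new.

## 5. CONCLUSION

We gave a one-round, one-pass range partition scheme whose sample size is an explicit function of the site sizes, and showed that this size is optimal up to a constant factor under the conditions of Theorem 2. We did not optimize constants, and those in the lower bound are far from practical.

Several cases remain open. Our lower bounds do not cover unequal targets or a site that holds most of the data. When $\Psi$ is small, Theorem 2 requires $\delta\le1/m$, and its bound in bits is a factor $O(\log(2+1/\Psi))$ below the upper bound.

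## APPENDIX

Notation introduced in either appendix is local to it.

## A. INFLATED WEIGHTS SCHEME

Order the items by key, breaking ties by site and then by order of arrival. An *interval* is a set of consecutive items. For an interval $I$, let $C_j(I)$ be the number of samples of site $j$ in $I$, counted with multiplicity, and let $\mu_j(I)=s|I\cap\Omega_j|/n_j$.

The proof uses only the following facts. The sites sample independently, each returns exactly $s$ samples, and for every fixed interval $I$,

$$\mathbf E\,C_j(I)=\mu_j(I)\qquad\text{and}\qquad|C_j(I)-\mu_j(I)|\le2.\tag{3}$$

### A.1 The Local Sampler

LEMMA 1. *The SAMPLE step satisfies (3). Given $\bar n\ge\max\{n_j,2\}$, a sample of size $s$ satisfying (3) can also be drawn in one pass, storing $O(s\log^2\bar n)$ items.*

PROOF. Suppose $I$ covers the local ranks $r+1,\dots,r'$. Then $C_j(I)$ counts the points $\xi_j+a$ in $(rs/n_j,r's/n_j]$. This count has mean $\mu_j(I)$ and differs from it by less than one.

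For the one-pass version, let $b=s\lceil\log_2\bar n\rceil$. Keep buffers at levels $h=0,1,\dots$, where an item at level $h$ has multiplicity $2^h$. New items enter level 0. When a buffer reaches $2b$ items, sort it, choose the odd or the even positions by a fair coin, move those items up one level, and discard the others.

This operation preserves the total multiplicity. It changes the multiplicity of $I$ by at most $2^h$, with conditional mean zero. It is performed at most $n_j/(2b\,2^h)$ times at level $h$, and on at most $\log_2\bar n$ levels. The final multiplicity of $I$ is therefore an unbiased estimate of $|I\cap\Omega_j|$, with error at most $n_j/(2s)$.

Apply the SAMPLE step to the stored items, counted with their multiplicities. The resulting count is unbiased and has error at most $3/2$. □

### A.2 Proof of Theorem 1

Write $H=H_L$, $V=V_L$ and $P_i=p_1+\dots+p_i$. Let $W(I)=\sum_jw_jC_j(I)$ and $T=W(\Omega)$. The number $T\ge1$ is not random.

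For $0<i<m$, let $r_i$ be the least $r$ such that the first $r$ items have weight at least $P_iT$. Thus $b_i$ is the key of the item of rank $r_i$. Set $r_0=0$ and $r_m=n+1$, and let $I_i$ consist of the items with ranks strictly between $r_{i-1}$ and $r_i$. Then

$$W(I_i)\le p_iT.\tag{4}$$

Every item of range $i$ lies in $I_i$ or has key $b_i$, so $Q_i\le|I_i|+\phi n$. Since $\phi\le(\epsilon-\bar\epsilon)p_i$, it suffices to prove that

$$|I_i|\le(1+\bar\epsilon)p_in\quad\text{for all }i.\tag{5}$$

**Locating the boundaries.** For a fixed interval $I$, the sum $\sum_jg_jC_j(I)$ has mean $|I|/n$ and differs from $W(I)/T$ by at most $T-1$. By (3), the sites $j\le L$ contribute at most $2H/s$ to its deviation from the mean. By Hoeffding's inequality, the other sites contribute more than $3\sqrt V/s$ in a given direction with probability at most $e^{-L}$, because $\sum_{j>L}g_j^2=V/(Ls^2)$. Put

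$$\zeta=(2H+3\sqrt V)/s+T-1.$$

For $0<i<m$, apply the lower estimate to the first $\lceil(P_i+\zeta)n\rceil$ items and the upper estimate to the first $\lceil(P_i-\zeta)n\rceil-1$ items, whenever these numbers lie in $[1,n]$. Except with probability $2me^{-L}$, we obtain

$$(P_i-\zeta)n\le r_i\le(P_i+\zeta)n+1\qquad(0\le i\le m).\tag{6}$$

In the omitted cases the inequalities hold trivially.

**Case $V\ge\bar\epsilon^2$.** Here $T=1$ and $s\ge128(H+\sqrt V)/(\pi\bar\epsilon)$, so $2\zeta\le\pi\bar\epsilon$. By (6), $|I_i|\le(p_i+2\zeta)n$, which gives (5).

**Case $V<\bar\epsilon^2$.** Let $\Delta=\pi\bar\epsilon/8$ and $\theta=L/\Delta$, so that $w_j=g_j(1+8\theta g_j)$ for $j>L$. The assumption on $s$, together with $s\ge1$, gives

$$\frac Hs\le\frac\Delta{16},\qquad 8\theta g_j\le\frac12\ \ (j>L),\qquad T-1=\frac{8V}{\Delta s}\le\frac{\bar\epsilon}2,\qquad\zeta\le4\bar\epsilon.$$

Fix an interval $J$ and a site $j>L$, and write $C_j=C_j(J)$ and $\mu_j=\mu_j(J)$. Since $C_j^2\le(\mu_j+2)C_j$, we have $\operatorname{Var}C_j\le2\mu_j$. Also $w_j\le2g_j$, so $|\theta w_j(\mu_j-C_j)|\le1$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ yields

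$$\mathbf E\,e^{\theta w_j(\mu_j-C_j)}\le e^{2\theta^2w_j^2\mu_j}\le e^{8\theta^2g_j^2\mu_j}=e^{\theta(w_j-g_j)\mu_j}.$$

Thus $\mathbf E\,e^{\theta(g_j\mu_j-w_jC_j)}\le1$. Multiply over $j>L$ and apply Markov's inequality. The sites $j\le L$ lose at most $2H/s\le\Delta$, so

$$\mathbf P\big[W(J)\le|J|/n-2\Delta\big]\le e^{-\theta\Delta}=e^{-L}.\tag{7}$$

Suppose that (6) holds and (5) fails for some $i$. Let $a$ be the least multiple of $\lceil\Delta n\rceil$ with $a\ge r_{i-1}$. Then $a-r_{i-1}<\Delta n$. Hence $I_i$ contains the interval $J_{i,a}$ formed by the $\lceil((1+\bar\epsilon)p_i-\Delta)n\rceil$ items that follow rank $a$. By (4),

$$W(J_{i,a})\le(1+\bar\epsilon/2)p_i\le|J_{i,a}|/n-2\Delta.$$

For each $i$, (6) confines $a$ to a fixed set of at most $(8\bar\epsilon n+1)/\lceil\Delta n\rceil+2\le66/\pi$ values. By (7) and a union bound, the total failure probability is at most $(2m+66m/\pi)e^{-L}\le\delta$. □

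## B. LOWER BOUNDS

Let $\bar Q=(1+\epsilon)n/m$, and call $\bar Q-Q_i$ the *slack* of range $i$. The slacks sum to $\epsilon n$, and they are nonnegative in an accurate partition. We show that short messages leave $\Omega(m)$ ranges with uncertain loads, and that these ranges together need more slack than is available.

Fix a constant $\gamma>0$ such that $1/\gamma$ is an integer and $(6400e\gamma)^{1/400}\le1/16$. Put

$$\eta=\gamma^3/8,\qquad\kappa=\delta/m,\qquad\ell=\Big\lfloor\frac{\log(1/\kappa)}{8\log(1/\gamma)}\Big\rfloor.$$

For large $m$ we have $\ell\ge1$, $2\ell\le L=O(\ell)$ and $\kappa^{1/8}\le\gamma^\ell\le\gamma$.

PROPOSITION 1. *There is an absolute constant $C_1\ge1$ with the following property. Assume (2) with $C=C_1$. Let $A$ be a set of sites whose total share lies in $[1/4,3/4]$. Let $\nu_A$ be the sorted vector of their shares, without renormalization, and let $\psi=\Psi_\ell(\nu_A,\epsilon)$. Suppose that $m\psi\ge C_1$, and that $\delta\le1/m$ or $\psi\ge C_1$.*

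*Then in every correct sampling protocol some site of $A$ has a budget of $\Omega(m\psi)$ keys. In every correct one-round protocol some site of $A$ has a budget of $\Omega(m\psi\log U/\log(2+1/\psi))$ bits.*

The proof occupies B.1–B.5. It uses a constant $\beta$ that is small in terms of $\gamma$. We then take $C_1$ large in terms of $\beta$ and $\gamma$.

Write $H$ and $V$ for $H_\ell$ and $V_\ell$ evaluated at $\nu_A$. The $\ell$ largest sites of $A$, or all of them if there are fewer, form the *head*. The other sites of $A$ form the *tail*.

### B.1 The Input Distribution

If $\beta\psi\ge1$, let $N=\lfloor\beta m\psi\rfloor$. Then $N\ge m$, and we call this the *dense case*. Otherwise let $N=\lfloor\beta m\psi/128\rfloor$. Then $N\le m/128$, and we call this the *sparse case*. In the sparse case $\psi<C_1$, so $\delta\le1/m$. In both cases,

$$\beta m\psi/256\le N\le\beta m\psi\le2\beta m/\epsilon.\tag{8}$$

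Let $D=\lceil m/N\rceil/\gamma$ and $R=\lfloor\log U/(2\log D)\rfloor$. Since $D\le n$, (8) gives $R=\Omega(\log U/\log(2+1/\psi))$. It therefore suffices to rule out a correct protocol in which

$$\text{every site of $A$ samples at most $\eta N$ keys, or every site of $A$ sends at most $\eta^3RN$ bits.}\tag{9}$$

Keys are triples $(v,x,e)$ in lexicographic order. Here $v\in\{\frac12,1,\frac32,\dots,N+\frac12\}$, $x\in[D]^R$, and $e\in[n]$ is a serial number fixed for each item. There are $(2N+1)D^Rn\le n^2\sqrt U\le U$ triples, so we may identify them with an initial part of the universe. For an integer $v$, the keys with first coordinate $v$ form *window* $v$.

**Blocks.** Each site $j\in A$ has one *block* of $u_j=\lfloor n_j/N\rfloor$ items in each window. The items of its block in window $v$ share a string $X_{jv}\in[D]^R$. By (2) and (8), $n_j/(2N)\le u_j\le n_j/N$. Each window holds $M=\sum_{j\in A}u_j$ items, and $n/8\le NM\le3n/4$.

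The strings are drawn as follows.

1. Include each $v\in[N]$ in a set $\Sigma$ independently with probability $1-\eta$.
2. Choose $h_v$ uniformly from $[R]$ if $v\in\Sigma$, and set $h_v=1$ otherwise.
3. Choose a uniform prefix $Z_v\in[D]^{h_v-1}$.
4. For each $j\in A$, extend $Z_v$ to $X_{jv}$ by independent uniform digits.

Let $Y_{jv}$ be digit number $h_v$ of $X_{jv}$. *Cell* $(v,d)$ consists of the keys of window $v$ whose string begins with $Z_v$ followed by $d$. The cells with $d>(1-\gamma)D$ are the *top cells* of the window.

**Fillers.** In the dense case, let $y=\lceil n/m\rceil$ and $J=\lfloor m/100\rfloor$. Since $M\le y$ and $6yJ\le n/8$, we can divide an initial run of windows into $J$ fixed *zones*, each consisting of consecutive windows with between $5y$ and $6y$ block items in all.

Draw $\lambda_1,\dots,\lambda_J$ independently and uniformly from $[y]$. At the half-integer coordinate just before zone $z$, place $\lambda_z$ *filler* items, taken in a fixed order from the sites outside $A$. There are enough such items because $Jy\le n/4$.

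In both cases, all remaining items get first coordinate $N+\frac12$. Items outside the blocks carry a fixed string.

**Conditioning.** Let $\mathcal F_v$ be generated by the coins, $\Sigma$, all the $h_{v'}$, $Z_{v'}$ and $\lambda_z$, all messages, and the strings $X_{jv'}$ with $j\in A$ and $v'<v$. The boundaries are $\mathcal F_1$-measurable.

Given the coins, $\Sigma$, the levels, the prefixes and the fillers, the inputs of the sites are independent, and each message is a function of one site's input. Consequently the strings $X_{jv}$, $j\in A$, are independent given $\mathcal F_v$. The conditional law of $X_{jv}$ does not depend on the fillers, or on the messages and earlier strings of other sites.

Let $\mathsf{Acc}$ be the event that the partition is accurate, and let $\mathsf{Err}$ be its complement.

### B.2 What the Messages Reveal

Let $\tau_{jv}$ be the total variation distance between the law of $Y_{jv}$ given $\mathcal F_v$ and the uniform law on $[D]$.

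LEMMA 2. *Under (9), $\frac1N\sum_v\mathbf E\,\tau_{jv}\le2\eta$ for every $j\in A$.*

PROOF. The blocks of a site occupy fixed local ranks. In a sampling protocol, the coins therefore determine at most $\eta N$ sampled blocks, and $\tau_{jv}=0$ for all the others.

Now consider a message $\Pi$ of $B\le\eta^3RN$ bits. Fix the coins, omit the index $j$, and measure information in bits. The strings $X_1,\dots,X_N$ are independent and uniform, and they are independent of $\Sigma$ and the levels $h_v$. For a fixed value of $\Sigma$, define

$$I_v=I\big(X_v;\Pi\ \big|\ X_{<v},\,(X_{v'})_{v'\in\Sigma,\,v'>v}\big).$$

By the chain rule, $\sum_{v\notin\Sigma}I_v=I(X_{[N]\setminus\Sigma};\Pi\mid X_\Sigma)\le B$. The value of $I_v$ does not depend on whether $v\in\Sigma$. Hence $\sum_v\mathbf E\,I_v\le B/\eta$.

Fix $\Sigma\ni v$ and all levels other than $h_v$. Averaging over $h_v$ and using the chain rule again,

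$$\mathbf E_{h_v}\,I(Y_v;\Pi\mid X_{<v},Z_v,Z_{>v})=\frac1R\,I(X_v;\Pi\mid X_{<v},Z_{>v})\le\frac{I_v}R.$$

For the inequality, note that $Z_{v'}$ is empty when $v'\notin\Sigma$. Thus $I_v$ conditions only on additional digits, which are independent of $X_v$ given the existing conditioning, and this cannot decrease the information.

The information on the left is the expected divergence of the conditional law of $Y_v$ from the uniform law. We bound $\tau_{jv}$ by one when $v\notin\Sigma$. The inequalities of Pinsker and Jensen then bound the average in the lemma by $\eta+\sqrt{B/(\eta RN)}\le2\eta$. □

Let

$$K=\max\big\{H,\ \sqrt{\gamma V/(64D)}\big\},\qquad\Gamma=\frac{\gamma Kn}{16N}.$$

Define a probability vector $\omega$ on $A$ as follows. If $K=H$, it is supported on the head and proportional to $\nu_j$. Otherwise it is supported on the tail and proportional to $\nu_j^2$.

Site $j$ is *vague* about cell $(v,d)$ if

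$$\mathbf P[Y_{jv}=d\mid\mathcal F_v]\ge\frac1{2D}\qquad\text{and}\qquad\mathbf P[Y_{jv}>(1-\gamma)D\mid\mathcal F_v]\ge\frac\gamma2.$$

A cell is *blurred* if the sites that are vague about it have $\omega$-weight at least $1/2$.

The first condition fails for at most a fraction $2\tau_{jv}$ of the digits $d$. The second fails only if $\tau_{jv}>\gamma/2$. So site $j$ is vague about all but a fraction $2\tau_{jv}/\gamma$ of the cells of window $v$. By Lemma 2 and Markov's inequality,

$$\mathbf E[\text{fraction of cells that are not blurred}]\le8\eta/\gamma=\gamma^2.\tag{10}$$

### B.3 An Uncertain Range Needs Slack

Define

$$\Lambda_{vd}=\prod_{j\in\text{head}}\frac{1+D\,\mathbf 1\{Y_{jv}=d\}}2.$$

This is the density of the distribution in which each head block of window $v$ is forced into cell $d$ with probability $1/2$. We have $2^{-\ell}\le\Lambda_{vd}\le D^\ell$ and $\mathbf E\,\Lambda_{vd}=1$. The protocol fails with probability at most $\delta$ on each input, so

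$$\mathbf E[\Lambda_{vd}\mathbf 1_{\mathsf{Err}}]\le\delta.\tag{11}$$

Call range $i$ *exposed in window $v$* if there is a digit $d$ such that:

- (a) cell $(v,d)$ is blurred and is contained in the range;
- (b) the range lies to the left of all top cells of window $v$;
- (c) $\mathbf E[\Lambda_{vd}\mathbf 1\{Q_i>\bar Q\}\mid\mathcal F_v]\le\kappa^{1/4}$;
- (d) $\mathbf P[\mathsf{Err}\mid\mathcal F_v]\le\gamma/16$.

This event belongs to $\mathcal F_v$. By (a) and (b), a range is exposed in at most one window.

LEMMA 3. *If range $i$ is exposed in window $v$, then $\mathbf E[(\bar Q-Q_i)\mathbf 1_{\mathsf{Acc}}\mid\mathcal F_v]\ge\gamma\Gamma/16$.*

PROOF. All probabilities are conditional on $\mathcal F_v$. Let $S_j$ be the number of items of the block of site $j$ in window $v$ that fall in range $i$. By (b), $Q_i$ is a constant plus the sum of the independent variables $S_j\in[0,u_j]$.

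Let $G$ be the set of sites in the support of $\omega$ that are vague about $(v,d)$. For $j\in G$,

$$\mathbf P[S_j=u_j]\ge\mathbf P[Y_{jv}=d]\ge\frac1{2D},\qquad\mathbf P[S_j=0]\ge\frac\gamma2.\tag{12}$$

We will find a number $x$ such that

$$\mathbf P[Q_i\le x-\Gamma]\ge\gamma/8,\qquad\mathbf E[\Lambda_{vd}\mathbf 1\{Q_i\ge x\}]\ge128^{-\ell}/2.\tag{13}$$

This suffices. Indeed, $128^{-\ell}/2\ge\gamma^\ell>\kappa^{1/4}$, so (c) forces $x\le\bar Q$. By (13) and (d), with probability at least $\gamma/16$ the partition is accurate and the slack of range $i$ is at least $\Gamma$.

**Case $K=H$.** Write $S_G=\sum_{j\in G}S_j$ and $u_G=\sum_{j\in G}u_j$. Then $u_G\ge Hn/(4N)$. Let $x$ be $u_G$ plus a median of $Q_i-S_G$.

The variable $u_G-S_G$ lies in $[0,u_G]$ and has mean at least $\gamma u_G/2$. So it is at least $\gamma u_G/4\ge\Gamma$ with probability at least $\gamma/4$. Independence gives the first part of (13).

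With probability at least $(2D)^{-|G|}/2$, all $j\in G$ have $Y_{jv}=d$ and $Q_i-S_G$ is at least its median. On that event, $Q_i\ge x$ and $\Lambda_{vd}\ge D^{|G|}2^{-\ell}$. This gives the second part.

**Case $K>H$.** We use an elementary fact. Let $W$ be a sum of independent centered variables, with $\operatorname{Var}W=\sigma_0^2>0$ and each summand at most $\sigma_0$ in absolute value. Then $\mathbf EW^4\le4\sigma_0^4$. Hölder's inequality gives $\mathbf E|W|\ge\sigma_0/2$, and so $\mathbf EW^+\ge\sigma_0/4$. By Cauchy–Schwarz,

$$\mathbf P[W\ge\sigma_0/8]\ge1/64,\tag{14}$$

and the same holds for $-W$.

By (12), $\operatorname{Var}S_j\ge\gamma u_j^2/(4D)$ for $j\in G$. Moreover $\sum_{j\in G}\nu_j^2\ge V/(2\ell)$, and $u_j\le Hn/(\ell N)$ on the tail. Therefore

$$\sigma^2:=\sum_{j\in G}\operatorname{Var}S_j\ \ge\ \frac{\gamma Vn^2}{32D\ell N^2}=\frac{2K^2n^2}{\ell N^2}\ \ge\ 2\ell\max_{j\in G}u_j^2.$$

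We can thus greedily choose $\ell$ disjoint subsets of $G$, each with total variance between $\sigma^2/(2\ell)$ and $\sigma^2/\ell$. Let $S$ be the sum of the $S_j$ over their union. Applying (14) to each subset shows that, with probability at least $64^{-\ell}$,

$$S-\mathbf ES\ge\frac{\ell\sigma}{8\sqrt{2\ell}}\ge\frac{Kn}{8N}\ge\Gamma.$$

Applying it to the union gives $\mathbf P[S\le\mathbf ES]\ge1/64$. Let $x$ be $\mathbf ES+\Gamma$ plus a median of $Q_i-S$. Independence and $\Lambda_{vd}\ge2^{-\ell}$ give (13). □

### B.4 Many Ranges are Uncertain

LEMMA 4. *Under (9), with probability at least $1/2$, at least $m/500$ ranges are exposed.*

PROOF. By Doob's maximal inequality, (d) holds for all $v$ except with probability $16\delta/\gamma$. Outside an event of probability $1/10$, the partition is therefore accurate and (d) holds everywhere. It remains to secure (a)–(c).

**Sparse case.** The number $ND$ of cells lies between $m/\gamma$ and $2m/\gamma$. The number of items in a cell has mean $M/D\ge\gamma n/(16m)$ and variance at most $(M/D)\max_ju_j$. By (8) and $\psi\ge H/\epsilon$,

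$$\max_ju_j\le Hn/N\le256\epsilon n/(\beta m).$$

For large $C_1$, Chebyshev's inequality shows that a cell has fewer than $M/(2D)$ items with probability at most $\gamma$.

Discard the following cells:

- cells with fewer than $M/(2D)$ items;
- top cells;
- cells that are not blurred;
- cells that meet more than one range;
- cells with $\mathbf E[\Lambda_{vd}\mathbf 1_{\mathsf{Err}}\mid\mathcal F_v]>\kappa^{1/4}$.

Each class makes up an expected fraction of at most $\gamma$ of the cells. For the third class this is (10), and the fourth has fewer than $m$ members. For the last class use (11) and $\delta\le\sqrt\kappa$, which follows from $\delta\le1/m$. With probability at least $1-10\gamma$, at least $ND/2$ cells remain.

Each remaining cell has at least $n/(16ND)$ items. A range of an accurate partition thus contains at most $32ND/m$ of them, so at least $m/64$ ranges contain one. Such a range satisfies (a) and (c). If it violates (b), it contains the smallest key of the top cells of some window. This happens for at most $N\le m/128$ ranges. Hence at least $m/128$ ranges are exposed, with probability at least $9/10-10\gamma$.

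**Dense case.** Now $D=1/\gamma$, and the only top cell of a window is its last cell. The coordinator could try to cut only in windows about which it is well informed. We show that the fillers prevent this.

*Step 1: few positions are unsuitable.* Number the block items $1,\dots,NM$ in key order. Call position $x$ *suitable* if items $x$ and $x+1$ lie in the same window, neither lies in its first or last cell, and its first cell is blurred.

The suitable positions of a window are consecutive, so the unsuitable positions form at most $2N$ runs. By (10), the expected fraction of windows whose first cell is not blurred is at most $\gamma$. The expected number of unsuitable positions is therefore at most $3\gamma n+N$.

Let $\Delta=\lceil\epsilon n/m\rceil\le2\epsilon n/m$, and let $\mathcal B$ be the set of positions within distance $\Delta$ of an unsuitable one. By (8),

$$\mathbf E|\mathcal B|\le3\gamma n+5N\Delta\le3\gamma n+20\beta n\le4\gamma n.$$

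So $|\mathcal B|\le16\gamma n$ with probability at least $3/4$. The set $\mathcal B$ does not depend on the fillers. For the next two steps, fix all randomness except $\lambda_1,\dots,\lambda_J$, and assume this bound.

*Step 2: accurate partitions have few types.* Put $r_i=Q_1+\dots+Q_i$. In an accurate partition, $i\bar Q-r_i$ is nondecreasing in $i$ and lies in $[0,m\Delta]$. Define the *type* of $r$ to be the sequence $\lfloor(i\bar Q-r_i)/\Delta\rfloor$, $i\in[m]$. There are at most $\binom{2m}m\le4^m$ types.

For each possible type, fix in advance one integer vector $\hat r$ of that type with $\hat r_0=0$, $\hat r_m=n$ and increments in $[0,\bar Q]$. An accurate partition of that type satisfies $|r_i-\hat r_i|<\Delta\le y$ for all $i$.

*Step 3: every type has many suitable cuts.* Fix $\hat r$. Let $a_z$ be the number of items that precede the fillers of zone $z$, and let $i_z$ be the first index with $\hat r_{i_z}\ge a_z+2y$. Both are determined by $\lambda_1,\dots,\lambda_{z-1}$. Since $\bar Q\le2y$, we have $\hat r_{i_z}<a_z+4y$.

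The item of rank $\hat r_{i_z}$ is item number $\hat r_{i_z}-a_z-\lambda_z\in[y,4y)$ of zone $z$. Given the earlier fillers, it is uniform over $y$ positions of that zone. Call $z$ a *hit* if its position is in $\mathcal B$. The conditional probability of a hit is at most $q_z=|\mathcal B\cap\text{zone }z|/y$, and $\sum_zq_z\le16\gamma m$.

Let $J'=\lceil J/2\rceil\ge m/400$. Summing over sets of $J'$ zones, the probability of at least $J'$ hits is at most

$$\frac{(\sum_zq_z)^{J'}}{J'!}\le(6400e\gamma)^{m/400}\le16^{-m}.$$

Except with probability $4^{-m}$, every type therefore has at least $m/400$ zones that are not hits.

Suppose the output is accurate, and apply this to its type. If $z$ is not a hit, the item of rank $r_{i_z}$ lies in zone $z$ at a suitable position. Boundary $b_{i_z}$ then lies after the first cell and before the last cell of a window whose first cell is blurred. Different zones give different ranges and different windows.

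Each of these ranges satisfies (b). It satisfies (a) with $d=1$ unless it lies entirely within the window. In that event its load is at most $M\le3n/(4m)$, and its slack is at least $n/(4m)$. An accurate partition has at most $4\epsilon m$ such ranges.

*Step 4: condition (c).* We return to the full distribution. Let $O_v$ be the event that some range whose right boundary lies in window $v$ has load above $\bar Q$. Then $O_v\in\mathcal F_{v+1}$. On $\mathsf{Acc}$ no $O_v$ occurs, so

$$\mathbf E\Big[\mathbf 1_{\mathsf{Acc}}\sum_v\mathbf P[O_v\mid\mathcal F_v]\Big]\le\sum_v\mathbf P\Big[O_v\setminus\bigcup_{v'<v}O_{v'}\Big]\le\delta.$$

Hence the probability that the partition is accurate and more than $\gamma m$ windows have $\mathbf P[O_v\mid\mathcal F_v]>\kappa^{3/8}$ is at most $\kappa^{5/8}/\gamma\le\gamma$. Condition (c) holds for a range ending in any other window, because $\Lambda_{vd}\le\gamma^{-\ell}\le\kappa^{-1/8}$.

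Combining the steps, at least $m/400-4\epsilon m-\gamma m\ge m/500$ ranges are exposed, with probability at least $3/4-4^{-m}-\gamma-1/10\ge1/2$. □

### B.5 Proof of Proposition 1

Assume (9). Sum Lemma 3 over all ranges and windows, and use Lemma 4. This gives

$$\epsilon n\ \ge\ \mathbf E\Big[\mathbf 1_{\mathsf{Acc}}\sum_i(\bar Q-Q_i)\Big]\ \ge\ \frac m{1000}\cdot\frac{\gamma^2Kn}{256N}.$$

We have $D\le(2/\gamma)\max\{1,m/N\}$. So for some $c_1\in(0,1]$ that depends only on $\gamma$,

$$\frac Nm\ \ge\ \frac{c_1}\epsilon\Big(H+\sqrt{V\min\{1,N/m\}}\Big).$$

In particular $N/m\ge c_1H/\epsilon$. In the dense case we also get $N/m\ge c_1\sqrt V/\epsilon$, and in the sparse case $N/m\ge c_1^2V/\epsilon^2$. Thus $N\ge c_1^2m\psi/2$. This contradicts (8) once $\beta<c_1^2/2$. □

### B.6 Proof of Theorem 2

Let $A$ consist of the sites with odd indices. Its share is at least $1/2$ and at most $(1+\nu_1)/2\le3/4$. Pairing site $2j-1$ with site $2j$ gives

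$$H_\ell(\nu_A)\ge H_{2\ell}(\nu)/2,\qquad V_\ell(\nu_A)\ge V_{2\ell}(\nu)/4.$$

Hence $\psi\ge\Psi_{2\ell}(\nu,\epsilon)/4$.

Both $H_a/a$ and $V_a/a$ are nonincreasing in $a$, so $\Psi_L\le(L/2\ell)\Psi_{2\ell}$. It follows that $\psi=\Omega(\Psi)$. If $C$ is large enough in terms of $C_1$, Proposition 1 applies and gives both parts. □

### B.7 Proof of Corollary 2

The upper bounds follow from Corollary 1 with $\alpha=0$, $\rho=1$ and $\bar\epsilon\ge\epsilon/2$. The assumption $k\le mL/\epsilon^2$ ensures that $k\le t^*$, and a key or a count takes $O(\log U)$ bits.

For the lower bounds, let $t$ be the total budget of a correct protocol, in keys or in bits. Take $C\ge16C_1$, and let

$$r=\min\big\{k,\ \lfloor\ell/(8C_1\epsilon)^2\rfloor\big\}.$$

Then $r=k$ or $r\ge4\ell$. Merge the sites into $r$ groups whose sizes differ by at most one. Each group has a share between $1/(2r)$ and $2/r$. A group acts as a single site by dealing its sorted items to its members in a fixed pattern and forwarding their messages. This preserves correctness, and it turns a sampling protocol into a sampling protocol.

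Sort the groups by increasing ratio of budget to share. Let $A$ be the shortest initial segment with share at least $1/4$. Its share is at most $3/4$: this follows from $2/r\le1/2$ if $r\ge4$, and directly if $r=k\le3$. Also $|A|\ge r/8$.

The last group of $A$ and the groups after it have total share above $3/4$. So every group in $A$ has ratio at most $4t/3$, and hence budget at most $3t/r$.

If $|A|\le2\ell$, then $H_\ell(\nu_A)\ge1/8$. Otherwise the tail has at least $r/16$ groups, and $V_\ell(\nu_A)\ge\ell/(64r)\ge C_1^2\epsilon^2$. In either case,

$$\psi\ \ge\ \frac1{8\epsilon}\min\big\{1,\sqrt{\ell/r}\big\}\ \ge\ C_1.$$

Proposition 1 now gives $3t/r=\Omega(m\psi)$ for keys and $3t/r=\Omega(m\psi\log U)$ for bits. Finally, since $\ell=\Theta(L)$,

$$rm\psi\ \ge\ \frac m{8\epsilon}\min\{r,\sqrt{r\ell}\}=\Omega(t^*).\qquad\square$$
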